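# Recursive Sketches with Shared Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive sketch summarizes a deep modular network by passing each object's sketch through a matrix on its way to the next level. The existing analysis uses new matrices at every depth. We ask what is lost when the same matrices are reused. With new matrices, a sketch of constant dimension keeps any two paths at constant expected distance, however deep they are. With shared matrices, we show that the best achievable worst-case distance at depth $h$ is $h^{-1/2+o(1)}$, in every fixed dimension $d\ge 4$. The upper bound comes from a single pair of paths that defeats all bounded linear sketches at once, whatever norm they are bounded in. To our knowledge, such pairs were previously known only for unitary matrices, and without a rate. As a consequence, probabilistic and general quantum automata of fixed size cannot separate all pairs of words with bounded error. For quantum automata we obtain the exact exponent of the best bias.

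## 1 Introduction

Recursion lets a small rule describe a large structure. Sharing parameters between levels is what allows one model to handle inputs of any depth. This paper studies the cost of that sharing when the goal is to remember the input.

Consider someone who walks through a maze and updates a running impression of the route, using one rule for left turns and another for right turns. Do different routes leave clearly different impressions? They can, if the walker may adopt new rules at every turn. What if the two rules never change?

The question comes from the recursive sketches of Ghazi, Panigrahy and Wang (2019). They store an object by applying random matrices to its attribute vector along the path that joins it to the output. Their mechanism is defined with one list of tuple matrices for the entire network. Their proofs, however, redraw this list at each depth, and assume that no module occurs at two depths. Are these assumptions only conveniences?

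Redrawing can make depth free. If every level applies its own Haar orthogonal matrices to a unit vector, then the sketches of two different paths have an inner product of mean zero and variance $1/d$. (The exponential factors in the original analysis come from the transparent matrices $(I+R)/2$ and from averaging weights, which serve other purposes.)

We show that shared matrices cannot match this. In any fixed dimension, there are two paths of depth $h$ that every bounded linear sketch places within distance $h^{-1/2+o(1)}$. Orthogonal matrices in dimension four already achieve distance $\Omega(h^{-1/2})$. Thus the exponent is not improved by a larger constant dimension, by damping, by resets, or by any other stable linear mechanism.

### 1.1 Potential Applications

**Attribute Recovery.** A query for the attribute at address $u$ should return it when it is stored at $u$, and return zero when it is stored at $v$. For our two paths, any decoder that does so must amplify perturbations of the sketch by $h^{1/2-o(1)}$.

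**Separating Words.** Stochastic matrices contract the $\ell_1$ norm, and quantum channels contract the trace norm. Our result therefore applies to probabilistic automata and to quantum automata with arbitrary noise and measurements.

**Linear Recurrent Networks.** A linear recurrent layer whose transition depends on the current token is a shared sketch of its input. For each width, the same two inputs are nearly confused by every setting of the weights that keeps the state bounded.

### 1.2 Techniques

We repeatedly replace a pair of words $(p,q)$ by $(pzq,qzp)$. In a compact group, this shrinks their difference whenever $z$ is nearly inverse to $p$. We manufacture such inverses from random blocks. This handles the directions in which a random block has already equidistributed. In a direction that needs time $t$ to equidistribute, one letter moves the product by only about $t^{-1/2}$, and this is where the exponent comes from.

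General contractions add a second difficulty. They may forget different coordinates at different rates, and a coordinate can influence the others before it is forgotten. A bound on $\|p-q\|$ alone does not preserve the square-root rate through such an event. We maintain a stronger property: every polynomial of bounded degree changes between $p$ and $q$ by a small fraction of its size on a short list of reference words. We prove this by moving to a Euclidean norm built from random words. The property survives the loss of a dimension, and at most $d$ dimensions can be lost.

### 1.3 Related Work

Thom (2013) constructed nontrivial words *with inverses* that are uniformly close to the identity on $U(d)$. Their error decays as a stretched exponential in their length. Paths have no inverses, and Belovs, Montoya and Yakaryılmaz (2016) conjectured that one qubit can perfectly separate any two words.

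The closest earlier work is the recent preprint *Positive almost laws in every fixed unitary dimension* (2026). It shows that distinct words without inverses can be uniformly close on $U(d)$, using patches on which inverses can be approximated. The existence of collisions for unitary matrices is due to that paper. We are not aware of an earlier rate, or of an earlier result for contractions of arbitrary norms. Our proof does not use it.

For deterministic automata, separating words is a problem of Goralčík and Koubek (1986); see Xu and Regan (2026) for a recent lower bound. Maher (2023) studies tree embeddings that reuse random orthogonal matrices, and Lo (2026) observes exact collisions for shared sign vectors.

Several of our ingredients are borrowed. The step $(pzq,qzp)$ is from Mal'cev's (1953) identities for nilpotent groups. Cancelling errors by averaging over a finite group is used by Sardharwalla et al. (2016) and by Bouland and Giurgică-Tiron (2021). Returning near the identity by taking powers follows Thom. Lemma 1 is in the spirit of computation by words in simple groups (Maurer and Rhodes, 1965), and uses amplification in the style of Valiant (1984). The identity behind Theorem 2 is standard in quantum signal processing. The norm in Appendix C is a Gramian in the sense of control theory.

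### 1.4 Organization

Section 2 sets up notation and Section 3 states the results. Section 4 builds the colliding paths through a sequence of prototypes. The proofs for these prototypes are in the appendices.

## 2 Preliminaries

### 2.1 Shared Sketches

It is enough to consider networks consisting of one path with unit weights. Each step has a label in $\{1,2\}$, which may be an input index or a module name. A path is then a word.

A *shared sketch* of dimension $d$ consists of matrices $A_1,A_2$ and vectors $b_1,b_2,s(\emptyset)$, with
$$s(ip)=A_i\,s(p)+b_i .$$
The vectors $b_i$ account for the attributes of intermediate objects. The sketch is *bounded* if $\|s(p)\|\le1$ for all words $p$, in some norm of the designer's choice. We write $A_u=A_{u_1}\cdots A_{u_h}$. A *contraction* is a linear map of operator norm at most one.

### 2.2 Additional Notation

Words contain no inverses unless we call them *group words*. Once matrices are assigned to letters, a word also denotes its product. We write $|p|$ for the length of $p$.

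By John's theorem, a normed space of dimension at most $d$ has coordinates in which its norm is within a factor $\sqrt d$ of the Euclidean norm. We call these *John coordinates*. From Section 4 onward, $\|\cdot\|$ is Euclidean. Implied constants may depend on the parameters fixed at the start of a statement, but never on $T$, $k$, $\varepsilon$ or the matrices.

**Swaps.** A *swap* replaces $(p,q)$ by $(pzq,qzp)$ for some word $z$. As formal sums of words,
$$pzq-qzp=(p-q)zq-qz(p-q). \tag{1}$$
So if $(U,V)$ comes from two letters $(a,b)$ by $M$ swaps, then
$$U-V=\sum_{i=1}^{2^M}\pm\,p_i(a-b)q_i,\qquad |p_iaq_i|=|U|. \tag{2}$$
Such a pair is *admissible*: substituting distinct words of equal length for $a,b$, and any words for the other letters, yields distinct words of equal length. Over the alphabet $[k]$, the letters $a,b$ are $1,2$.

**Polynomials.** Let $\mathcal P_m$ be the space of real polynomials of degree at most $m$ in the entries of a square matrix. We give it the Frobenius norm of the symmetric coefficient tensors. Define
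$$(\pi(y)f)(x)=f(xy).$$
Then $\pi(yy')=\pi(y)\pi(y')$ and $\pi(y)^\top=\pi(y^\top)$, and $\pi(y)$ preserves each homogeneous component.

**Definition 1.** Given a parameter $T$, a pair of matrices $(u,v)$ is *$(\varepsilon,m)$-controlled* by a finite set $\mathcal D$ of matrices if
$$|f(u)-f(v)|\le\varepsilon\Big(\max_{y\in\mathcal D}|f(y)|+T^{-m}\|f\|\Big)\qquad\text{for all }f\in\mathcal P_m .$$

## 3 Overview of Results

Our main result provides one pair of paths for all stable matrices.

**Theorem 1.** *Fix $d$ and $\alpha>0$. For every sufficiently large $h$ there are distinct $u,v\in\{1,2\}^h$ such that*
$$\|A_u-A_v\|\le h^{-1/2+\alpha}$$
*for all contractions $A_1,A_2$ of all real normed spaces of dimension at most $d$.*

The exponent cannot be improved.

**Theorem 2.** *For every $h\ge2$ there are a unit vector $x\in\mathbb R^4$ and random orthogonal matrices $A_1,A_2$ such that $\mathbb E\|A_ux-A_vx\|_2\ge2/\sqrt{eh}$ for all distinct $u,v\in\{1,2\}^h$.*

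*Proof.* Work in $\mathbb C^2$ with $x=e_1$. Choose $\theta$ with $\sin^2\theta=1/h$, and draw $\lambda$ uniformly from the unit circle. Let $A_1,A_2$ be $\mathrm{Rot}(\pm\theta)\,\mathrm{diag}(1,\lambda)$.

Deleting the common prefix of $u$ and $v$ preserves the distance, and leaves words of length $l\le h$ with different first letters. Now $A_ux-A_vx$ is a polynomial in $\lambda$. Its mean is its value at $\lambda=0$, which has norm $2\sin\theta\cos^{l-1}\theta\ge2/\sqrt{eh}$. ∎

For sketches, no assumption on the individual matrices is needed.

**Corollary 1.** *Fix $d$ and $\alpha>0$. For large $h$ there are distinct paths $u,v$ of depth $h$ such that every bounded shared sketch of dimension $d$ has $\|s(u)-s(v)\|\le h^{-1/2+\alpha}$.*

*Proof.* Append a coordinate equal to one, so that the updates become linear maps $\tilde A_i$. Let $\Pi$ discard this coordinate. On the span of the vectors $(s(p),1)$, the seminorm $\sup_p\|\Pi\tilde A_px\|$ is finite and dominates $\|\Pi x\|$. Both maps contract it, and the initial vector has seminorm at most one. Divide by its kernel and apply Theorem 1 in dimension $d+1$. ∎

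The paths do not depend on the sketch. The bound therefore holds for random sketches, and even for sketches designed with $u$ and $v$ in mind.

**Corollary 2.** *Fix $d$ and $\alpha>0$. For large $h$ there are two distinct words of length $h$ whose acceptance probabilities differ by at most $h^{-1/2+\alpha}$ in every one-way probabilistic or quantum automaton with $d$ states. For quantum automata with $d\ge3$, the exponent is optimal.*

*Proof.* Apply Theorem 1 in dimension $d^2$, to $\ell_1^d$ and to the Hermitian matrices with the trace norm. Reverse the words to match the reading order. For optimality, use the unitaries $A_i\oplus1$ from Theorem 2 on the state $(x\oplus1)/\sqrt2$. The two final states have trace distance at least $\|A_ux-A_vx\|_2/2$. ∎

## 4 The Road to a Collision

We begin with letters that are equidistributed in a compact group. We then drop equidistribution, and finally allow arbitrary contractions.

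**Prototype A: Equidistributed Letters.** Let $L\le O(D)$ be a closed subgroup. Let $S$ be the commutator subgroup of its identity component, and let $\mathfrak s$ be the Lie algebra of $S$ with its Killing norm. Conjugation gives a map $\mathrm{Ad}:L\to\mathrm{Aut}(\mathfrak s)$. Call $w_1,\dots,w_n\in L$ a *$\xi$-design* for $L$ if
$$\Big\|\sum_{i=0}^n\mathrm{Ad}(w_1\cdots w_i)\Big\|<\xi .$$
Fixed words can produce a design without knowing $L$. It is essential below that $n$ does not depend on the accuracy or on the failure probability.

**Lemma 1.** *For every $D$ there is an $n$ such that, for all $\xi,\eta>0$, there are words $w_1,\dots,w_n$ with the following property. Let $L\le O(D)$ be closed, and draw the letters independently from a law on $L$ that is invariant under multiplication by $S$. Then the words form a $\xi$-design for $L$ with probability at least $1-\eta$.*

A design lets us contract a difference very cheaply.

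**Lemma 2.** *For every $D$ there are $M$ and $C$ such that the following holds for all small $\gamma>0$. There are $\xi>0$ and words $U,V$ in the letters $a,b,w_1,\dots,w_n$, obtained from $(a,b)$ by $M$ swaps and of length at most $\log^C(1/\gamma)$, such that*
$$\|U-V\|\le\gamma\|a-b\|$$
*whenever all letters lie in a closed group $L\le O(D)$ for which $w_1,\dots,w_n$ is a $\xi$-design.*

**Prototype B: Nearly Orthogonal Letters.** Call matrices $Z_1,\dots,Z_k$ a *$\delta$-system* if
$$\frac1k\sum_i Z_i^\top Z_i\preceq(1+\delta)I\qquad\text{and}\qquad|\det Z_i|\ge1-\delta\ \text{ for all } i.$$
We run Prototype A repeatedly, on random blocks of geometrically increasing length.

**Proposition 1.** *Fix $D$, $\alpha\in(0,1)$ and $c\ge1$. There are $m\ge1$ and $\kappa>0$ such that the following holds for large $T$ and $2\le k\le T^\kappa$. There is a random pair $(U,V)$ of words over $[k]$, of length at most $T$, obtained from $(1,2)$ by at most $\alpha\log_2T$ swaps. For every $(1/T)$-system in dimension $D$ in which $(Z_1,Z_2)$ is $(\varepsilon,m)$-controlled by the letters,*
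$$\Pr\big[\|U-V\|\le\varepsilon T^{-1/2+\alpha}\big]\ge1-T^{-c}.$$

**Last Steps: Arbitrary Contractions.** To iterate Proposition 1, we strengthen its conclusion to match its hypothesis.

**Proposition 2.** *Fix $d,m$, $\alpha\in(0,1)$ and $c\ge1$. There are $m'\ge m$ and $\kappa>0$ such that the following holds for large $T$ and $2\le k\le T^\kappa$. There are a random pair $(U,V)$, obtained from $(1,2)$ by at most $\alpha\log_2T$ swaps, and a random set $\mathcal D$ of at most $T^\alpha$ words. All these words are over $[k]$ and have length at most $T$.*

*Let $Y_1,\dots,Y_k$ be $d\times d$ matrices with $|\det Y_i|\ge1-1/T$, all of whose products have norm at most $\sqrt d$. If $(Y_1,Y_2)$ is $(\varepsilon,m')$-controlled by the letters, then with probability at least $1-T^{-c}$ the pair $(U,V)$ is $(\varepsilon T^{-1/2+\alpha},m)$-controlled by $\mathcal D$.*

We now run $J$ such stages. Each stage either gains a factor of about $T^{-1/2}$ or removes a dimension.

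**Proposition 3.** *Fix $d$, $J\ge0$, $\alpha\in(0,1)$ and $c\ge1$. There are $m\ge1$ and $\kappa>0$ such that the following holds for large $T$ and $2\le k\le T^\kappa$. There is a random admissible pair $(U,V)$ over $[k]$ of length at most $T^{J+\alpha}$.*

*Let $Y_1,\dots,Y_k$ be contractions of a space of dimension $r\le d$, in John coordinates. If $(Y_1,Y_2)$ is $(\varepsilon,m)$-controlled by the letters and $\varepsilon\ge T^{-c}$, then*
$$\Pr\big[\|U-V\|\le\varepsilon T^{-(J-r)/2+\alpha}\big]\ge1-T^{-c}.$$

*Proof of Theorem 1.* By padding with zeros, assume that the dimension is exactly $d$. Apply Proposition 3 with $k=2$ and $T=h^{1/(J+1)}$. Any two letters are $(2,m)$-controlled by themselves. So for each fixed pair of contractions in John coordinates,
$$\|U-V\|\le2T^{-(J-d)/2+1}$$
except with probability $T^{-c}$.

The set of all such pairs, over all norms, is bounded in $\mathbb R^{2d^2}$. It therefore contains an $h^{-2}$-net of size $O(h^{4d^2})$. Taking $c>4d^2(J+1)$, some outcome $(U,V)$ satisfies the bound on the entire net. By telescoping, a word of length at most $h$ is $O(h)$-Lipschitz on this set. Hence the bound holds everywhere, up to an additive $O(1/h)$.

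Add a common prefix to reach length $h$, and return to the original norm at the cost of a constant factor. Since $(J-d-2)/(2J+2)\to1/2$, a large $J$ gives the theorem. ∎

## 5 Conclusion

Reusing matrices costs a factor $h^{1/2-o(1)}$ in the resolution of a recursive sketch of fixed dimension, and no bounded linear mechanism avoids this cost. Our proof uses compactness, so it gives no explicit depth at which the loss begins in dimension $d$. Determining that depth remains open, as does removing the $o(1)$ from the exponent.

## A Technical Machinery for Compact Groups

Write $\langle g\rangle=\|g-I\|$ and $[g,y]=g^{-1}y^{-1}gy$. Orthogonal matrices satisfy
$$\langle[g,y]\rangle\le2\langle g\rangle\min(1,\langle y\rangle),\qquad\|[g,y]-[g,x]\|\le2\langle g\rangle\|y-x\|. \tag{3}$$

Given $c_0=I,c_1,\dots,c_n$, define the *twirl*
$$\tau(y)=\prod_{i=0}^nc_i^{-1}yc_i .$$
If $y$ is a word and the $c_i$ are prefixes of it, then each factor is a cyclic shift of $y$. In that case $\tau(y)$ is again a word, and it begins with $y$.

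Near the identity of $\mathrm{Aut}(\mathfrak s)$ we can write $y=\exp(\mathrm{ad}\,X)$, and then $\tau(y)=I+\mathrm{ad}(\sum_ic_i^{-1}X)+O(\|X\|^2)$. For small $\langle y\rangle$, this gives
$$\langle\tau(y)\rangle\le C\Big(\Big\|\sum_ic_i\Big\|+\langle y\rangle\Big)\langle y\rangle. \tag{4}$$

### A.1 Proof of Lemma 1

We first treat independent Haar letters in $G=\mathrm{Inn}(\mathfrak g)$, where $\mathfrak g$ is compact simple of dimension at most $D^2$. There are finitely many such $G$, and all choices and limits below are made for all of them simultaneously. Limits of laws are weak limits, along subsequences where necessary.

A *random conjugate* is a conjugate by a fresh Haar letter. At a nontrivial irreducible character $\chi$, a random conjugate of $g$ has scalar Fourier transform $\chi(g)/\chi(I)$. This has modulus less than one when $g\ne I$. We obtain the following fact.

*Mixing.* Fix $r>0$ and suppose $\Pr[\langle g\rangle\ge r]\ge1/2$. The product of $l$ random conjugates of independent copies of $g$ tends to Haar measure as $l\to\infty$, uniformly in the law of $g$.

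**A finite group.** Each $G$ has a finite subgroup that fixes no nonzero vector of $\mathfrak g$. Indeed, the $N$-torsion of a maximal torus fixes only the Lie algebra of that torus when $N$ is large. Adjoin a finite subgroup of the normalizer that surjects onto the Weyl group (Tits, 1966).

Let $F$ be the product of these finite groups over all $G$, and set $n=|F|-1$. Call a homomorphism $\phi:F\to G$ *good* if it fixes no nonzero vector, or equivalently if $\sum_f\phi(f)=0$. Good homomorphisms exist. For $X\in G^F$, put
$$\mathrm{def}(X)=\max_{f,f'}\langle X_fX_{f'}X_{ff'}^{-1}\rangle .$$

At a homomorphism, the kernel of the derivative of these relations is the space of cocycles. Since $F$ is finite, every cocycle is a coboundary, so this kernel is the tangent space of the conjugation orbit. By compactness, the homomorphisms form finitely many orbits, and $\mathrm{def}(X)$ is comparable to the distance from $X$ to their union. Good orbits have dimension $\dim G$, and all others have smaller dimension. Comparing volumes of tubes, for any fixed $C$ and $r\to0$,
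$$\mathrm{Haar}\{\mathrm{def}\le Cr,\ \text{nearest orbit not good}\}=O(r)\cdot\mathrm{Haar}\{\mathrm{def}\le r\}. \tag{5}$$

**Step 1: Removing inverses.** Start from a Haar element $y$ and apply finitely many twirls of any lengths. Take their conjugators from a pool of further independent Haar elements, allowing reuse. Let $\mathcal C$ be the closure of the set of resulting laws. It is closed under sequences of twirls that use a fresh pool.

Suppose a law in $\mathcal C$ has an atom of mass $a$ at $I$. By Mixing, long twirls turn it, in the limit, into $a\delta_I+(1-a)\mathrm{Haar}$. Next iterate a single twirl with $n$ fresh conjugators. For a Haar element $y$, there is a fixed probability $p>0$ that $y$ is near $I$ and the conjugators nearly enumerate a good homomorphism. In that event the iterates converge to $I$, by (4).

So $\mathcal C$ contains a law with an atom of mass at least $a+p(1-a)$. Repeating this shows that $\delta_I\in\mathcal C$.

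For a pool of size $l$, substitute $c_i=x_1\cdots x_i$ and $y=x_1\cdots x_{l+1}$. If the $x_i$ are independent and Haar, so are these elements. All the twirls now produce words beginning with $x_1$. Hence $x_1^{-1}$ can be approximated in probability by words in $x_1$ and auxiliary letters. It is therefore enough to construct the design from group words.

Let $\mathcal L$ be the closure of the set of laws of tuples of group words in independent Haar letters. It is closed under applying group words that involve fresh letters.

**Step 2: A threshold test.** Choose $r_1\in(0,1]$ so that the commutator $g$ of two independent Haar elements satisfies $\Pr[\langle g\rangle>r_1]>3/4$. Put $\theta_0(g)=g$. To form $\theta_{j+1}(g)$, take $2l$ copies of $\theta_j(g)$ with disjoint auxiliary letters and conjugate each randomly. Multiply them in two groups of $l$, and take the commutator of the two products.

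By Mixing, we can fix $l$ so large that the property $\Pr[\langle\theta_j(g)\rangle\ge r_1]\ge1/2$ passes from $j$ to $j+1$. It therefore holds for all $j$ when $\langle g\rangle\ge r_1$.

On the other hand, (3) gives $\sup\langle\theta_{j+1}\rangle\le2l^2\sup\langle\theta_j\rangle^2$. So $\theta_j(g)\to I$ uniformly when $\langle g\rangle\le r_0:=1/(4l^2)$.

**Step 3: Rejection sampling.** Fix a small $r$. The *test elements* of $X\in G^F$ are the powers $(X_fX_{f'}X_{ff'}^{-1})^i$ with $1\le i\le\lfloor r_0/r\rfloor$. If $\mathrm{def}(X)\le r$, they all lie within $r_0$ of $I$. If they all lie at distance less than $r_1$ from $I$, then every eigenangle $\varphi$ of a relation satisfies $i|\varphi|<\pi/3$ for each such $i$, by induction on $i$. In that case $\mathrm{def}(X)<Cr$, where $C$ does not depend on $r$.

Let $X$ have a law in $\mathcal L$. Apply $\theta_j$ to all test elements and let $j\to\infty$. This gives a joint law $(X,\Theta)$ in $\mathcal L$. Let $q(X)$ be the conditional probability that all entries of $\Theta$ equal $I$. The marginal of $X$ is fixed, so the bounds of Step 2 pass to the limit. Thus $q=1$ on $\{\mathrm{def}\le r\}$ and $q\le1/2$ on $\{\mathrm{def}\ge Cr\}$.

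Now multiply each $X_f$ by its own long product of random conjugates of all entries of $\Theta$. In the limit, $X$ is kept with probability $q(X)$, and is otherwise replaced by a fresh Haar tuple. The resulting law is again in $\mathcal L$.

Repeat this operation, starting from Haar measure. Let $\sigma$ be one plus the total mass resampled so far. By induction, the density is at most $\sigma$ everywhere and equals $\sigma$ on $\{\mathrm{def}\le r\}$. Hence
$$\sigma\le1/\mathrm{Haar}\{\mathrm{def}\le r\}.$$
The mass resampled in one step therefore tends to zero, and so does the mass of $\{\mathrm{def}\ge Cr\}$. By (5), after enough steps $X$ is within $O(r)$ of a good homomorphism with probability $1-O(r)$.

Enumerate $F$ as $f_0,\dots,f_n$ and set $w_i=X_{f_{i-1}}^{-1}X_{f_i}$. With this probability, the $w_i$ form an $O(r)$-design. Being a design is an open condition, so the same holds for actual words whose law is close enough. Words act coordinatewise on products of groups, so this also settles the case of Haar letters in $\mathrm{Inn}(\mathfrak s)$.

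**Step 4: Disconnected groups.** For a letter $x$ as in the lemma, the law of $\mathrm{Ad}\,x$ is a mixture of Haar measures on cosets of $\mathrm{Inn}(\mathfrak s)$. Let $e$ be a common multiple of the orders of $\mathrm{Aut}(\mathfrak s)/\mathrm{Inn}(\mathfrak s)$, over the finitely many possible $\mathfrak s$. Then $\mathrm{Ad}\,x^e$ has a conjugation-invariant law on $\mathrm{Inn}(\mathfrak s)$.

On each coset, the $e$-th power is nonconstant in every simple factor. To see this, take $\psi$ in the coset, and restrict it to the sum of the $\psi$-orbit of that factor. A semisimple automorphism of a nonzero semisimple Lie algebra fixes some $X\neq0$ (Borel and Mostow, 1955). This $X$ has a nonzero component in our factor, and
$$(\psi\exp(t\,\mathrm{ad}X))^e=\psi^e\exp(et\,\mathrm{ad}X).$$

It follows that each nontrivial Fourier coefficient of the law of $\mathrm{Ad}\,x^e$ has modulus bounded away from one, uniformly over the mixtures. Thus $\mathrm{Ad}(x_1^e\cdots x_l^e)$ tends uniformly to Haar measure on $\mathrm{Inn}(\mathfrak s)$. Substituting such products for the Haar letters completes the proof. ∎

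### A.2 Proof of Lemma 2

All constants here depend only on $D$, since $\mathfrak{so}(D)$ has finitely many conjugacy classes of semisimple subalgebras.

The kernel of $\mathrm{Ad}$ in $L$ has an abelian identity component, so it contains no nonabelian free group. Every subgroup of $U(D)$ with this property has an abelian normal subgroup of index bounded in terms of $D$ (Thom, 2013, Proposition 2.3). So for some $e=e(D)$, the $e$-th powers of elements of the kernel generate an abelian group $\mathcal A$, which is normal in $L$.

If $\langle\mathrm{Ad}\,y\rangle$ is small, write $\mathrm{Ad}\,y=\exp(\mathrm{ad}X)$ with $X\in\mathfrak s$ small. Then $y\exp(-X)$ lies in the kernel. Hence $y^e$ is within $O(\langle\mathrm{Ad}\,y\rangle)$ of $\mathcal A$.

Let $y_0=w_1\cdots w_nab$, and let $\tau$ use the prefixes $c_i=w_1\cdots w_i$. Fix a small constant $r$. By the pigeonhole principle there is a constant $j_0$ such that $\langle\mathrm{Ad}\,y_0^j\rangle\le r$ for some $j\in[j_0]$. Define the words
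$$Y_j=\big(\tau^l(y_0^j)\big)^e,\qquad j\in[j_0],$$
where $\tau^l$ is the $l$-fold iterate. If $\xi$ is small enough in terms of $l$, then (4) gives quadratic convergence for $l$ steps. So at least one $Y_j$ is within $O(2^{-2^l})$ of $\mathcal A$.

Each $Y_j$ contains every letter. For each letter $x$, choose $\bar x$ so that $\bar xx$ is a cyclic shift of $Y_j$. For a word $p=x_1\cdots x_s$, put $\bar p=\bar x_s\cdots\bar x_1$. Since $\mathcal A$ is normal,
$$\mathrm{dist}(\bar pp,\mathcal A)\le|p|\,\mathrm{dist}(Y_j,\mathcal A).$$

Starting from $(a,b)$, perform the swap $(p,q)\mapsto(p\bar pq,\,q\bar pp)$ twice for each $j$ in turn. This makes $M=2j_0$ swaps, and the final length is at most $C^l$. A swap replaces $g=p^{-1}q$ by $[g,\bar pp]$, so it at most doubles $\langle g\rangle$.

For the successful $j$, both values of $\bar pp$ lie within $\omega=O(C^l2^{-2^l})$ of $\mathcal A$. By (3), the first of the two swaps brings $g$ within $2\omega\langle g\rangle$ of $\mathcal A$. Since $\mathcal A$ is abelian, the second brings it within $8\omega\langle g\rangle$ of $I$. Overall,
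$$\|U-V\|\le2^{M+3}\omega\|a-b\|.$$
Taking $l=O(\log\log(1/\gamma))$ proves the lemma. ∎

## B Proofs for Prototype B

### B.1 One Round

The next lemma shows that Prototype A works at every time scale that is far from the relaxation times of the random walk. The only additional error comes from polynomials that have not yet relaxed.

**Lemma 3.** *Fix $D$ and small $\gamma,\eta>0$. Take $U,V,\xi$ from Lemma 2 for $\gamma/2$, and take the words of Lemma 1 for $\xi$ and $\eta/2$. There are $m\ge1$ and $\zeta\in(0,1/2)$ with the following property.*

*Let $Z$ be a finitely supported random $D\times D$ matrix, and let $P=\mathbb E\pi(Z)$ on $\mathcal P_m$. Let $y$ be a product of $t\ge1/\zeta$ independent copies of $Z$, and let $a,b$ be matrices. Assume:*

*(a) $\mathbb E\,\pi(Z)^\top\pi(Z)\preceq(1+\zeta/t)I$ and $\Pr[\|y^\top y-I\|>\zeta]\le\zeta$.*

*(b) No eigenvalue of $P$ has $|\lambda|^t\in[\zeta,1-\zeta]$. Let $W$ be the spectral subspace for $|\lambda|^t>1-\zeta$.*

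*(c) $\|a^\top a-I\|\le\zeta$, $\|b^\top b-I\|\le\zeta$, and $\|(\pi(a)-P^l)|_W\|\le\zeta$ for some $l\ge0$.*

*Form $w_1,\dots,w_n$ from independent copies of $y$. Then, with probability at least $1-\eta$,*
$$\|U-V\|\le\gamma\|a-b\|+\zeta^{-1}\|(\pi(a)-\pi(b))|_W\|. \tag{6}$$

*Proof.* Suppose there are counterexamples with $m=j$ and $\zeta=1/j$ for all large $j$. We pass to subsequences freely, diagonalizing over degrees. The laws of $y_j$ converge to a law $\mu$ on $O(D)$, and $a_j\to a\in O(D)$. By (a), the $\pi(y_j)$ have bounded second moments on each fixed $\mathcal P_m$. Hence $P_j^{t_j}\to Q:=\mathbb E_\mu\pi(y)$ there.

**The limit law.** Fix $m$ and let $N=\dim\mathcal P_m$. The limit of $P_j^{\lfloor t_j/N\rfloor}$ on $\mathcal P_m$ is a contraction whose eigenvalues have modulus zero or one. Such an operator is orthogonal on a subspace $W_\infty$ and nilpotent on $W_\infty^\perp$. By continuity of spectral projections, $W_j\cap\mathcal P_m\to W_\infty$.

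Taking $N$-th powers shows that $Q$ vanishes on $W_\infty^\perp$. On $W_\infty$ it is a contraction of determinant $\pm1$, so it is orthogonal there. From now on, $W_\infty$ denotes the union of these spaces over all $m$.

Let $H\le O(D)$ be the group that fixes $W_\infty$ pointwise. For $f\in W_\infty$, the vectors $\pi(y)f$ have the same norm as their mean. So $\pi(y)f=Qf$ for every $y$ in the support of $\mu$, and this support lies in one coset $x_0H$. Every $H$-invariant polynomial $f$ then satisfies $\|Qf\|=\|f\|$, and so belongs to $W_\infty$. Thus $Q$ is $\pi(x_0)$ times the projection onto the $H$-invariants. Since moments determine $\mu$, it is Haar measure on $x_0H$.

On $W_\infty$, both $\pi(x_0)$ and $\pi(a)$ are limits of powers of $P_j$, the latter by (c). They therefore preserve $W_\infty$ and commute on it. Let $L$ be the closed group generated by $H$, $x_0$ and $a$. Then $H$ is normal in $L$ with abelian quotient, so $H$ contains $S$. Hence Lemma 1 applies to $\mu$.

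**The difference lies along $H$.** Put $g_j=a_j^{-1}b_j$. By (2), $\|U-V\|=O(\langle g_j\rangle)$ with probability tending to one. Since (6) fails with probability greater than $\eta$, we have $g_j\ne I$ and
$$\|(\pi(g_j)-I)|_{W_j}\|=o(\langle g_j\rangle).$$
Any fixed $f\in W_\infty$ is a limit of elements of $W_j$ of the same degree. It follows that $f(g_j)-f(I)=o(\langle g_j\rangle)$.

There are finitely many $f_i\in W_\infty$ such that
$$\mathrm{dist}(g,H)\le C\max_i|f_i(g)-f_i(I)|\qquad\text{whenever }\|g\|\le2 .$$
To construct them, take smooth right-$H$-invariant functions whose differentials span the conormal space of $H$ at $I$. Approximate them in $C^1$ by polynomials and average over $H$. This gives the inequality near $H$. An invariant polynomial that approximates $\mathrm{dist}(\cdot,H)$ gives it elsewhere.

We conclude that $g_j=g_j'+o(\langle g_j\rangle)$ for some $g'_j\in H$.

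**Conclusion.** By Skorokhod's theorem, couple the copies of $y_j$ so that they converge almost surely. With probability at least $1-\eta/2$, the limits $w_1,\dots,w_n$ form a $\xi$-design for $L$.

By (2), the value of $U-V$ in the $j$-th example differs by $o(\langle g_j\rangle)$ from its value at $(a,ag'_j,w_1,\dots,w_n)$. Lemma 2 bounds the latter by $(\gamma/2)\langle g_j'\rangle$. The quantities $\langle g_j'\rangle$, $\langle g_j\rangle$ and $\|a_j-b_j\|$ are asymptotically equal. So (6) holds with probability at least $1-\eta/2-o(1)$, a contradiction. ∎

### B.2 Moments of a $\delta$-System

Let $Z$ be a uniformly random letter of a $\delta$-system with $k\delta=o(1)$, and put $E=Z^\top Z-I$. Then
$$\|\mathbb EE\|=O(\delta),\qquad\mathbb E\|E\|^2=O(\delta),\qquad\|E\|=O(\sqrt{k\delta}). \tag{7}$$
Indeed, the definition gives $\mathbb E\,\mathrm{tr}(E-\log(I+E))=O(\delta)$. The function $x-\log(1+x)$ is nonnegative, is small only near zero, and is comparable to $x^2$ there. This proves the last two bounds. The first follows from $\mathbb EE\preceq\delta I$ together with $\mathrm{tr}\,\mathbb EE\ge\mathbb E\log\det(I+E)\ge-O(\delta)$.

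### B.3 Proof of Proposition 1

**Construction.** Put $\beta=\alpha/10$ and $\delta=1/T$. Choose a large integer $K$ and set $\gamma=K^{-1/2}$. Let $\Lambda$ be the length of the words of Lemma 2 for $\gamma/2$. Since $\Lambda$ is polylogarithmic in $K$, we can ensure that
$$4\Lambda\le\sqrt K\qquad\text{and}\qquad4^{M+1}\le K^\beta.$$
Choose $\eta$ with $2\eta^\beta\le K^{-2c-2}$, and take $m,\zeta$ from Lemma 3. The constant $\kappa<\beta/2$ is chosen last.

Let $N=\lfloor(1-\beta)\log_KT\rfloor$ and $t_i=K^i$. Start with $(u_0,v_0)=(1,2)$. In round $i\le N$, draw fresh uniformly random words of length $t_i$, which we call *blocks*. Form $w_1,\dots,w_n$ from the blocks, and apply the swaps of Lemma 2 to $(u_{i-1},v_{i-1})$ to obtain $(u_i,v_i)$. The output is $(u_N,v_N)$.

The words of round $i$ have length $O(t_i)=o(T)$. The total number of swaps is $MN\le\alpha\log_2T$.

**Slow subspaces.** Let $P=\mathbb E\pi(Z)$ on $\mathcal P_m$. Expanding $\pi(I+E)$ and using (7) gives
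$$\mathbb E\,\pi(Z)^\top\pi(Z)=I+O(\delta).$$
In particular, $\|P\|\le1+O(\delta)$.

For $\theta\in[\delta,1]$, let $W(\theta)$ be the spectral subspace of $P$ for $|\lambda|\ge1-\theta$. On this subspace, $|\det P|\ge1-O(\theta)$, so the least singular value is also at least $1-O(\theta)$. For a unit vector $f\in W(\theta)$, we obtain
$$\mathbb E\|(\pi(Z)-P)f\|^2=\mathbb E\|\pi(Z)f\|^2-\|Pf\|^2=O(\theta).$$
Therefore every letter satisfies
$$\|(\pi(Z_i)-P)|_{W(\theta)}\|=O(\sqrt{k\theta}). \tag{8}$$

**Deviations of words.** Define
$$\mathrm{dev}(p)=\max\Big\{\frac{\|p^\top p-I\|}{\sqrt\delta},\ \sup_{\theta}\frac{\|(\pi(p)-P^{|p|})|_{W(\theta)}\|}{\sqrt\theta}\Big\}.$$
We claim that, with probability at least $1-T^{-c}/2$, every block $y$ of length $t$ in the construction has $\mathrm{dev}(y)=O(\sqrt{kt\log T})$.

First reveal $y$ from right to left, stopping if the norm of the partial product exceeds two. By (7), its Gram matrix has increments $O(\sqrt{k\delta})$ and drift $O(\delta)$ per step. Azuma's inequality, applied entrywise, bounds the first term of $\mathrm{dev}(y)$. By a union bound, the same argument shows that all prefixes $y_s$ of $y$ have norm at most two.

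Next reveal the letters $Z_{(1)},\dots,Z_{(t)}$ of $y$ from left to right, and write
$$\pi(y)-P^t=\sum_{s=1}^t\pi(y_{s-1})\big(\pi(Z_{(s)})-P\big)P^{t-s}.$$
The terms are martingale differences. With the same stopping rule, (8) bounds them by $O(\sqrt{k\theta})$ on $W(\theta)$. There are only $O(1)$ distinct subspaces $W(\theta)$. Applying Azuma's inequality to each, with its least $\theta$, proves the claim.

Assume this event from now on. Let $p$ be a product of length $o(T)$ whose factors have total deviation $o(\delta^{-1/2})$. Telescoping as above shows that $\mathrm{dev}(p)$ is at most twice this total, because all outer factors have norm $1+o(1)$.

Let $d_i$ be the largest deviation of a product of at most $\Lambda$ of the words $u_{i-1},v_{i-1},w_1,\dots,w_n$ of round $i$, and let $d_0=O(\sqrt k)$ be the largest deviation of a letter. Then
$$d_i\le2\Lambda\big(d_{i-1}+O(\sqrt{kt_i\log T})\big).$$
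Since $4\Lambda\le\sqrt K$, induction gives $d_i=O(\sqrt{kt_i\log T})$, which is indeed $o(\delta^{-1/2})$.

**Two error terms.** Put
$$x_i=\sqrt{t_i}\,\|u_i-v_i\|,\qquad z_i=\sup_\theta\frac{\|(\pi(u_i)-\pi(v_i))|_{W(\theta)}\|}{\sqrt\theta}.$$
Apply $\pi$ to (1) and restrict to $W(\theta)$. Replace the right factor $\pi(zq)$ by the corresponding power of $P$, which preserves $W(\theta)$. We see that one swap in round $i$ multiplies the restricted norm by at most four, and adds $O(\|p-q\|\,d_i\sqrt\theta)$. It also multiplies $\|p-q\|$ by at most four.

Let $\rho=C\sqrt{k\log T}$ for a large constant $C$. Then $d_i\le\rho\sqrt{t_i}$, and
$$x_i\le4^M\sqrt K\,x_{i-1},\qquad z_i\le4^Mz_{i-1}+\rho\,x_{i-1}. \tag{9}$$
So the potential $\Psi_i=x_i+z_i/\rho$ grows by a factor of at most $K^{1/2+\beta}$ in every round.

We also have $\Psi_0=O(\varepsilon)$. For $x_0$, apply the control hypothesis to the matrix entries. For $z_0$, apply it to the polynomial $x\mapsto f'\cdot(\pi(x)f-Pf)$, where $f\in W(\theta)$ and $f'\in\mathcal P_m$ are unit vectors. This polynomial has norm $O(1)$, and by (8) it is $O(\sqrt{k\theta})$ on the letters. Since $T^{-m}\le\sqrt\theta$, we get $z_0=O(\varepsilon\sqrt k)$.

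**Most rounds succeed.** Let $\theta_i=\zeta^2/(\rho^2t_i)$, which lies in $[\delta,1]$. Call round $i$ *regular* if $t_i\ge1/\zeta$ and no eigenvalue of $P$ satisfies
$$\theta_i<1-|\lambda|\le\log(1/\zeta)/t_i .$$
Each eigenvalue affects $O(\log\rho)$ rounds. For small enough $\kappa$, at most $\beta N$ rounds are therefore irregular.

In a regular round, the hypotheses of Lemma 3 hold with $W=W(\theta_i)$. In particular, (c) follows from the bound on $d_{i-1}$. Inequality (6) then gives $x_i\le x_{i-1}+z_{i-1}/\rho$. Together with (9), this yields $\Psi_i\le K^\beta\Psi_{i-1}$.

Call a round *unlucky* if the hypotheses of Lemma 3 hold at its start but (6) fails. In the original probability space, each round is unlucky with conditional probability at most $\eta$, given the earlier rounds. So at least $\beta N$ rounds are unlucky with probability at most $2^N\eta^{\beta N}\le T^{-c}/2$.

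Outside the two failure events, $\Psi_N=O(\varepsilon K^{2\beta N})$. Hence
$$\|u_N-v_N\|=O\big(\varepsilon T^{-(1-\beta)/2+2\beta}\big)\le\varepsilon T^{-1/2+\alpha}.\qquad∎$$

## C Proofs for the Final Construction

### C.1 Proof of Proposition 2

Put $\beta=\alpha/4$ and $T_1=T^{1-2\beta}$. Take $(U,V)$ from Proposition 1 at scale $T_1$, in dimension $D=\dim\mathcal P_m$, with parameters $\beta$ and $2c+2$. Let $m_1,\kappa_1$ be its constants. Set
$$m'=(m+1)m_1+1,\qquad\kappa=\min(\kappa_1/2,1/4).$$
For each $j\le\log_2T$, put $\lceil\log^2T\rceil$ independent random words into $\mathcal D$, each with uniform letters and a uniform length in $[0,2^j)$. None of these choices depends on the matrices.

**A norm adapted to random words.** Define quadratic forms on $\mathcal P_m$ by
$$Q_0(f)=f(I)^2+T^{-2m}\|f\|^2,\qquad Q_l(f)=\mathbb E\,Q_0(\pi(y)f),\qquad S_s=\sum_{l<s}Q_l,$$
where $y$ is a random word of length $l$ in the $Y_i$.

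Since products are bounded, $Q_l\preceq O(1)I$. So $\log\det S_s$ increases by only $O(\log T)$ over the range $1\le s\le T$. The sum of $1/s$ over $[T^{1-\beta},T/2]$ is $\Omega(\log T)$. Hence some $s$ in this interval has increment $O(1/s)$, which implies
$$S_{s+1}\preceq(1+O(1/s))S_s .$$
Fix this $s$, and define $\|f\|_*^2=S_s(f)/s$. By construction,
$$\frac1k\sum_iS_s(\pi(Y_i)f)=S_{s+1}(f)-Q_0(f). \tag{10}$$
Also, $\det\pi(Y_i)$ is a fixed power of $\det Y_i$. Thus the operators $Z_i=\pi(Y_i)$ form an $O(1/s)$-system in an orthonormal basis for $\|\cdot\|_*$. In particular, they form a $(1/T_1)$-system.

By concavity of $\log\det$, the form in (10) has determinant at least $(1-O(1/T))\det S_s$. Its eigenvalues relative to $S_s$ are at most $1+O(1/s)$, so they are also at least $1-O(1/s)$. Consequently $Q_0\preceq O(1/s)S_s$. This gives
$$|f(I)|+T^{-m}\|f\|=O(\|f\|_*),\qquad\|f\|_*=O(\|f\|). \tag{11}$$

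**Applying Prototype B.** By (11), the entries of $\pi(x)$ in the new basis are polynomials in $x$ of degree at most $m$, with coefficients $O(T^m)$. A unit polynomial of degree $m_1$ in these entries is thus a polynomial in $x$ of degree at most $mm_1$ and norm $O(T^{mm_1})$. By the choice of $m'$, the pair $(Z_1,Z_2)$ is $(\varepsilon,m_1)$-controlled by the $Z_i$ at scale $T_1$.

Proposition 1 now bounds the operator norm of $\pi(U)-\pi(V)$ with respect to $\|\cdot\|_*$. Evaluating at $I$ and using (11), we obtain, with probability at least $1-T^{-c}/2$,
$$|f(U)-f(V)|=O(\varepsilon T^{-1/2+2\beta})\,\|f\|_*\qquad\text{for all }f\in\mathcal P_m. \tag{12}$$

**Sampling the norm.** It remains to show that, with probability at least $1-T^{-c}/2$,
$$\|f\|_*=O\Big(\max_{y\in\mathcal D}|f(y)|+T^{-m}\|f\|\Big)\qquad\text{for all }f\in\mathcal P_m. \tag{13}$$
Let $y$ be a random word with uniform length in $[0,s)$. Then
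$$\|f\|_*^2=\mathbb Ef(y)^2+O(T^{-2m}\|f\|^2).$$
So we need only consider those $f$ with $\mathbb Ef(y)^2\ge\|f\|_*^2/2$.

By (7), one random letter satisfies $\mathbb E\|Zf\|_*^4\le(1+O(1/s))\|f\|_*^4$. Iterating this at most $s$ times and using (11) gives $\mathbb Ef(y)^4=O(\|f\|_*^4)$. By the Paley–Zygmund inequality, $|f(y)|\ge\|f\|_*/2$ with probability $\Omega(1)$. The same holds when the length is uniform in $[0,2^j)$, where $s\le2^j<2s$.

These events are complements of slabs in a space of bounded dimension, so their family has bounded VC dimension. By the ε-net theorem (Haussler and Welzl, 1987), $\lceil\log^2T\rceil$ samples hit all of them except with probability $\exp(-\Omega(\log^2T))$. This proves (13). Combining it with (12) proves the proposition. ∎

### C.2 Proof of Proposition 3

We induct on $J$. For $J=0$, take $(U,V)=(1,2)$ and $m=1$, and apply control to the matrix entries.

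**Construction.** Let $J\ge1$. Let $m_1,\kappa_1$ be the constants for $J-1$, $\alpha/2$ and $c+1$, and put $\beta=\min(\alpha/8,\kappa_1/3)$. Apply Proposition 2 with degree $m_1$ and parameters $\beta$ and $c+1$, to obtain $(U_0,V_0)$ and $\mathcal D_0$. Let $m$ be its constant $m'$. Let $\kappa$ be the minimum of $\beta$ and its constant $\kappa$.

Expand $U_0-V_0$ as in (2), with at most $T^\beta$ terms. Let $\mathcal D$ consist of $\mathcal D_0$ and all words $p_ixq_i$ with $x\in[k]$. Apply the control hypothesis to each polynomial $x\mapsto f(p_ixq_i)$, which has norm $O(\|f\|)$. Whatever the determinants of the letters, this shows that
$$(U_0,V_0)\text{ is }(O(\varepsilon T^\beta),m_1)\text{-controlled by }\mathcal D. \tag{14}$$

Let $z=(1\,2\cdots k)^{\lceil T^{1+\beta}\rceil}$. Form a new alphabet whose first two letters are $zU_0$ and $zV_0$, and whose other letters are $zy$ for $y\in\mathcal D$. It has at most $T^{\kappa_1}$ letters, each of length at most $T^{1+3\beta}$.

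Draw the pair $(U_1,V_1)$ for $J-1$ over this alphabet, using fresh randomness. Output
$$(U,V)=(U_1z,\ V_1z).$$
This pair is admissible and has length at most $T^{J+\alpha}$. The required bound is trivial when $r=0$, so assume $r\ge1$.

**Case 1: $|\det Y_i|\ge1-1/T$ for every $i$.** Pad the letters with an identity block to reach dimension $d$. This changes the control parameter by only a constant factor.

By Proposition 2, except with probability $T^{-c-1}$, the pair $(U_0,V_0)$ is $(O(\varepsilon T^{-1/2+\beta}),m_1)$-controlled by $\mathcal D$. Applying this to the polynomials $x\mapsto f(zx)$ gives the same control for the new alphabet, up to a constant. The induction hypothesis in dimension $r$ then yields, except with a further probability $T^{-c-1}$,
$$\|U-V\|=O\big(\varepsilon T^{-1/2+\beta}\cdot T^{-(J-1-r)/2+\alpha/2}\big)\le\varepsilon T^{-(J-r)/2+\alpha}.$$

**Case 2: $|\det Y_i|<1-1/T$ for some $i$.** Contractions have determinant at most one in absolute value, so $|\det z|\le\exp(-T^\beta)$. Set the least singular value of $z$ to zero and rescale slightly. This produces a contraction $z'$ whose range lies in a hyperplane $E$, with
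$$\|z-z'\|=O(\exp(-T^\beta/d)).$$
Replace $z$ by $z'$ in the new letters and in the final factor. By telescoping, this changes $U$ and $V$ by less than any fixed power of $1/T$. The change is negligible because $\varepsilon\ge T^{-c}$.

The modified letters restrict to contractions of $E$, and the final factor $z'$ maps into $E$. In John coordinates for $E$, the map $x\mapsto(z'x)|_E$ is linear with norm $O(1)$. Pulling polynomials back along this map and using (14), we find that the first two restricted letters are $(O(\varepsilon T^\beta),m_1)$-controlled by the restricted alphabet.

The induction hypothesis in dimension $r-1$ now gives, except with probability $T^{-c-1}$,
$$\|U-V\|=O\big(\varepsilon T^\beta\cdot T^{-(J-r)/2+\alpha/2}\big)\le\varepsilon T^{-(J-r)/2+\alpha}.$$
This completes the induction. ∎
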